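# Positive definite least squares criteria for multidimensional scaling without nonglobal minimizers: a classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The strain criterion of classical multidimensional scaling (MDS) has no nonglobal minimizers, whatever the dissimilarities. Among the positive definite quadratic forms in the residuals of the squared distances, all criteria with this property are determined, for every number $n$ of objects and every target dimension $1\le p\le n-2$. Those that treat the objects symmetrically are, up to scale, strain plus a multiple of the squared sum of the residuals. Without symmetry the family is larger. For $2\le p\le n-3$ its general member is not a Frobenius norm in any coordinates, and is free of nonglobal minimizers in dimension $p$ but in no other dimension up to $n-2$. Every positive definite form outside the list has nonglobal minimizers for an open set of Euclidean distance matrices. The classification also constrains nonquadratic criteria. If $n\ge18$ and $3\le p\le n-2$, then every sum of smooth, nondegenerate losses over all pairs of objects has nonglobal minimizers for some Euclidean data.

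*Keywords:* Classical multidimensional scaling; Strain; Stress; Local minima; Weighted low-rank approximation; Distance geometry

## 1. Introduction

A method of multidimensional scaling (MDS) places $n$ objects in $\mathbb R^p$ by minimizing a measure of disagreement between given dissimilarities and fitted distances. Most such measures can have *nonglobal minimizers*, i.e., local minimizers that are not global. The classical method of Torgerson (1952) and Gower (1966) is the familiar exception. We ask which other exceptions exist.

Let $e=(1,\dots,1)^T$, $P=I-ee^T/n$, $V=e^\perp$ and $N=n-1$. Let $\mathcal S$ be the space of symmetric matrices with range in $V$, regarded as operators on $V$. The map $\tau(\Delta)=-\frac12P\Delta P$ is a linear bijection from the hollow symmetric matrices onto $\mathcal S$, with inverse
$$d_{ij}(H)=H_{ii}+H_{jj}-2H_{ij}.$$
It carries the matrices of squared distances in $\mathbb R^p$ onto
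$$M_p=\{H\in\mathcal S: H\succeq0,\ \operatorname{rank}H\le p\}.$$
Positive definite elements of $\mathcal S$ correspond to the squared distances of $n$ affinely independent points.

Given squared dissimilarities $\Delta=(\delta_{ij})$, put $G=\tau(\Delta)$. A *least squares criterion* is a positive definite quadratic form in the residuals $\delta_{ij}-d_{ij}(H)$. Equivalently, it is a positive definite quadratic form $w$ on $\mathcal S$, and it leads to the problem
$$\text{minimize } w(G-H)\quad\text{subject to } H\in M_p. \tag{1}$$
The map from configurations to $M_p$ is continuous and open, so local minimizers in Cartesian coordinates correspond to those of (1). Problem (1) is convex if $p\ge N$, so we assume $1\le p\le N-1$. We call $w$ *benign in dimension $p$* if there is no $G\in\mathcal S$ for which (1) has a nonglobal minimizer.

Strain is the choice $w(H)=\|H\|_F^2$. It is minimized by a spectral decomposition (Mardia, 1978) and is well known to be benign; cf. Helmke and Shayman (1995). Kronecker product weights reduce to this case by a change of coordinates; cf. Manton et al. (2003). Examples of nonglobal minimizers are known for weighted low-rank approximation (Srebro and Jaakkola, 2003; Rey, 2013), for stress (Trosset and Mathar, 1997), and for sstress (Song et al., 2025; Criscitiello et al., 2026). On the positive side, Yan and Zhao (2026) showed that unweighted sstress has none if the data are exact distances in a dimension less than $p$. Kozhasov et al. (2023) let the inner product vary, and proved that the Frobenius inner product minimizes the number of complex critical points in rank-one matrix approximation. These results do not say which criteria are benign.

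The purpose of this paper is to list them. For $2\le p\le N-2$, the benign criteria are exactly the positive definite forms
$$w(H)=\operatorname{tr}(QHQH)-\frac1p\,[\operatorname{tr}(QH)]^2+[\operatorname{tr}(BH)]^2,\qquad Q\succ0,\quad B\in\mathcal S.$$
Here $B$ need not be a multiple of $Q$, and the criteria for which it is not appear to be new. The cases $p=1$ and $p=N-1$ have their own answers. Every other least squares criterion already fails on Euclidean data (Theorem 3.1).

Our starting point is the sensitivity analysis of Lewis and Trosset (2006). They computed the spectrum of the Hessian of the minimized strain $F_p(G)=\min_{H\in M_p}\|G-H\|_F^2$. They traced its negative eigenvalues to data that are Euclidean in more than $p$ dimensions, and its large eigenvalues to the coalescence of $\lambda_p(G)$ and $\lambda_{p+1}(G)$. When these two eigenvalues meet at a positive value, the classical solutions fill a circle. We show that topology forces any benign criterion to have an abundance of such circles, and that they determine the criterion's form. We then consider symmetry in the objects, changes of dimension, variable dissimilarities, and nonquadratic losses.

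## 2. Some properties of quadratic forms on symmetric matrices

In Sections 2–4, $V$ may be any Euclidean space of dimension $N\ge2$. We write $\langle A,H\rangle=\operatorname{tr}(AH)$, $B(x,y)=x^TBy$ and $B(x)=B(x,x)$. A positive definite form $w$ has a bilinear form $w(H,K)=\langle H,WK\rangle$ and a *dual* form $w^*(S)=\langle S,W^{-1}S\rangle$.

For a subspace $E\subset V$, let $\mathcal S(E)$ be the matrices in $\mathcal S$ with range in $E$, and let $P_E$ be the orthogonal projection onto $E$. Let $w_E$ be the restriction of $w$ to $\mathcal S(E)$, and define a second form on $\mathcal S(E)$ by
$$w^E(K)=\min\{w(H):P_EHP_E=K\}.$$
The Schur complement formula gives
$$(w^E)^*=(w^*)_E. \tag{2}$$

We say that $w$ is *square* if $w(xx^T)=B(x)^2$ for some $B\in\mathcal S$ and all $x\in V$. Such a $B$ is definite, and we take $B\succ0$. We say that $w$ has *type $s$* if
$$w(H)=\operatorname{tr}(QHQH)-\frac1s\langle Q,H\rangle^2+\langle B,H\rangle^2 \tag{3}$$
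for some $Q\succ0$ and $B\in\mathcal S$. In that case
$$w(xx^T)=(1-1/s)\,Q(x)^2+B(x)^2, \tag{4}$$
so forms of type 1 are square. Both properties pass to restrictions. They are also preserved by the congruences $H\mapsto AHA^T$ with $A$ invertible, as is $M_p$.

**Lemma 2.1.** *Let $w$ be positive definite.*

1. *If $w$ has type $s$, where $0<s<N$, then $w^*$ has type $N-s$.*
2. *If $w_\sigma$ is square for every plane $\sigma\subset V$, then $w$ is square.*
3. *If $N\le3$ and $w$ is square, then $w$ has type 1.*

**Proof.** (1) By a congruence, take $Q=I$. Put $W_sH=H-(\operatorname{tr}H/s)I$. Multiplication shows that $W_s^{-1}=W_{N-s}$. Because $W-W_s$ has rank at most one,
$$w^*(S)=\langle S,W_{N-s}S\rangle+\gamma\langle B',S\rangle^2$$
for some $\gamma$ and $B'$. The first term is negative at $S=I$, so $\gamma>0$.

(2) The continuous function $w(xx^T)^{1/2}$ is quadratic on every plane. It therefore satisfies the parallelogram law and is a quadratic form.

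(3) The quadratic forms that vanish at every $xx^T$ are the linear combinations of the $2\times2$ minors. (The dimensions are $6-5=1$ for $N=2$ and $21-15=6$ for $N=3$.) Thus $w(H)-\langle B,H\rangle^2$ equals $-2\gamma\det H$ if $N=2$, and $-2\langle C,\operatorname{adj}H\rangle$ if $N=3$.

For each plane $\sigma$ there is a nonzero $H\in\mathcal S(\sigma)$ with $\langle B,H\rangle=0$, and this $H$ is indefinite. From $w(H)>0$ we obtain $\gamma>0$, respectively $C(z)>0$ for the normal $z$ of $\sigma$. Choose $Q\succ0$ with $\det Q=\gamma$, respectively $\operatorname{adj}Q=C$. In both cases the difference equals $\operatorname{tr}(QHQH)-\langle Q,H\rangle^2$. $\square$

Type can be recognized on three-dimensional subspaces.

**Lemma 2.2.** *Let $N\ge3$ and $s>1$, and let $w$ be positive definite. If $w_E$ has type $s$ whenever $\dim E=3$, then $w$ has type $s$. Moreover, $Q$ is determined by $w$ alone.*

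**Proof.** Let $(Q_E,B_E)$ represent $w_E$, and put $\gamma=1-1/s>0$. For independent $x,y\in E$ and $H=axx^T+b(xy^T+yx^T)+cyy^T$, (3) reads
$$w(H)+2\kappa\,(ac-b^2)=\gamma\langle Q_E,H\rangle^2+\langle B_E,H\rangle^2, \tag{5}$$
where $\kappa=Q_E(x)Q_E(y)-Q_E(x,y)^2$. The right side is a singular positive semidefinite form in $(a,b,c)$. Hence
$$\frac1{2\kappa}=\max_{H\ne0}\frac{b^2-ac}{w(H)},$$
so $\kappa$ depends only on $w,x,y$, and does so continuously. The values of $\kappa$ for $x,y\in E$ determine $\operatorname{adj}Q_E$, hence $Q_E$. Thus $Q_E$ is determined by $w$ and is continuous in $E$.

Fix a plane $\sigma\subset E$, and let $E'$ range over the three-dimensional spaces containing $\sigma$. Let $Q,B,Q',B'$ be the compressions of $Q_E,B_E,Q_{E'},B_{E'}$ to $\sigma$. By (5), the pairs of linear forms $(\sqrt\gamma Q,B)$ and $(\sqrt\gamma Q',B')$ on $\mathcal S(\sigma)$ have the same sum of squares, so they differ by an orthogonal $2\times2$ matrix. Thus, for some $\theta$,
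$$Q'=Q\cos\theta+\gamma^{-1/2}B\sin\theta,\qquad \det Q'=\det Q.$$
The determinant of $Q\cos\theta+\gamma^{-1/2}B\sin\theta$ is a trigonometric polynomial. It is not constant, because it vanishes as the matrix passes from $Q$ to $-Q$. So $Q'$ has finitely many possible values. The spaces $E'$ form a connected family, whence $Q'=Q$.

Any two planes through $x$ lie in a common three-dimensional space. Therefore $Q(x)=Q_E(x)$ does not depend on $E\ni x$, and it defines a positive definite quadratic form on $V$.

Put $w'(H)=w(H)-\operatorname{tr}(QHQH)+\langle Q,H\rangle^2/s$ and $k(x,y)=w'(xx^T,yy^T)$. On each $E$ we have $k(x,y)=B_E(x)B_E(y)$. If $k(z,z)=0$ for all $z$, then $w'=0$. Otherwise fix $z$ with $k(z,z)>0$. Then $k(x,y)k(z,z)=k(x,z)k(y,z)$ for all $x,y$. The matrices $xx^T$ span $\mathcal S$, so $w'(H)=w'(H,zz^T)^2/k(z,z)$ is the square of a linear form. $\square$

## 3. The benign criteria

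**Theorem 3.1.** *Let $w$ be a positive definite quadratic form on $\mathcal S$, and let $1\le p\le N-1$. The following are equivalent.*

1. *$w$ is benign in dimension $p$.*
2. *Problem (1) has no nonglobal minimizer for any positive definite $G$.*
3. *One of the following holds:*
   - *$p=1$ and $w$ is square;*
   - *$2\le p\le N-2$ and $w$ has type $p$;*
   - *$p=N-1$ and $w^*$ is square.*

*If these conditions fail, then (1) has nonglobal minimizers for a nonempty open set of positive definite $G$.*

The first condition obviously implies the second. Here we show that the third implies the first. The remaining assertions are proved in Section 4.

Let $H$ be a local minimizer of (1), and put $S=W(G-H)$. Differentiating along the curves $(I+tA)H(I+tA)^T$ gives $SH=0$. Hence, for every $K\in\mathcal S$,
$$w(G-K)-w(G-H)=w(K-H)-2\langle S,K\rangle. \tag{6}$$
If $\operatorname{rank}H<p$, then the curves $H+txx^T$, $t\ge0$, give $S\preceq0$. By (6), $H$ then minimizes $w(G-\cdot)$ over all positive semidefinite matrices. This holds for every $w$, so we may assume that $\operatorname{rank}H=p$.

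### 3.1. Case (a): $w$ has type $p$

This case is valid for all $1\le p\le N-1$. Take $Q=I$. Let $\Pi$ be the projection onto the range of $H$. Let $\lambda$ be the smallest positive eigenvalue of $H$, with unit eigenvector $v$, and let $y$ be a unit null vector of $H$.

Because $\langle B,\Pi\rangle^2=w(\Pi)>0$, we can choose $\alpha$ so that
$$T=\alpha\Pi+vy^T+yv^T$$
satisfies $\langle B,T\rangle=0$. Then $w(T)=(p\alpha^2+2)-p\alpha^2=2$. For small $t$, the curve
$$H+tT+\frac{t^2}{\lambda+t\alpha}\,yy^T$$
lies in $M_p$, and along it (6) equals $2t^2(1-S(y)/\lambda)+O(t^3)$. Thus $S(y)\le\lambda$ for every such $y$, i.e.,
$$S\preceq\lambda(I-\Pi). \tag{7}$$

Now let $K\in M_p$. Let $\mu_1\ge\dots\ge\mu_p$ and $\eta_1\ge\dots\ge\eta_p=\lambda$ be the largest eigenvalues of $K$ and $H$. Von Neumann's trace inequality, applied to $K$ and $H-\lambda\Pi\succeq0$, gives
$$\langle K,H\rangle\le\sum_{i=1}^p\mu_i(\eta_i-\lambda)+\lambda\langle K,\Pi\rangle=\sum_{i=1}^p\mu_i\eta_i-\lambda\langle K,I-\Pi\rangle.$$
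By the Cauchy–Schwarz inequality and (7),
$$\|K-H\|_F^2\ge\sum_{i=1}^p(\mu_i-\eta_i)^2+2\lambda\langle K,I-\Pi\rangle\ge\frac1p[\operatorname{tr}(K-H)]^2+2\langle S,K\rangle.$$
So (6) is nonnegative, and $H$ is a global minimizer.

### 3.2. Case (b): $p=1$ and $w$ is square

Take $B=I$. Then $w(G-xx^T)$ differs from $\|WG-xx^T\|_F^2$ by a constant. The squared Frobenius norm has type 1, so Case (a) applies.

### 3.3. Case (c): $p=N-1$ and $w^*$ is square

By a congruence, take $w^*(xx^T)=\|x\|^4$. Let $y$ be a unit null vector of $H$, so that $S=\rho yy^T$. If $\rho\le0$, then (6) shows that $H$ is a global minimizer.

Suppose that $\rho>0$. For unit $x$, put $K_x=G-\rho W^{-1}(xx^T)$. Then
$$K_y=H,\qquad w(G-K_x)=\rho^2,\qquad K_x(x)=G(x)-\rho.$$
Intersect the open ellipsoid $\{K:w(G-K)<\rho^2\}$ with a small ball about $H$. The intersection is convex and misses $M_p$, which is the boundary of the positive semidefinite cone. It contains $H+t(G-H)$ for small $t>0$, and this matrix is positive definite because $(G-H)(y)=\rho$. So the whole intersection is positive definite, and $K_x\succeq0$ for $x$ near $y$.

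It follows that $G(x)\ge\rho=G(y)$ for unit $x$ near $y$. A local minimum of a Rayleigh quotient is global, so $G\succeq\rho I$. Any $K\in M_p$ has a unit null vector $x$, and
$$\rho^2\le\langle G-K,xx^T\rangle^2\le w(G-K)\,w^*(xx^T)=w(G-K).$$
Again $H$ is a global minimizer.

## 4. Necessity of the conditions

We need nonglobal minimizers that survive perturbation. Let $\phi$ be continuous on a subset $M$ of a Euclidean space. A *trap* for $\phi$ is a compact set $\mathcal K\subset M$ with two properties:

- $\min_{\mathcal K}\phi$ is attained only in the interior of $\mathcal K$ relative to $M$;
- $\phi$ takes a smaller value at some other point of $M$.

A trap contains a nonglobal minimizer. It remains a trap under perturbations of $\phi$ that are uniformly small on $\mathcal K$ and at that other point.

Call $w$ *$p$-safe* if there is no $G\succ0$ for which $w(G-\cdot)$ has a trap in $M_p$. The second condition of Theorem 3.1 implies that $w$ is $p$-safe. If $w$ is not $p$-safe, then traps occur for an open set of $G\succ0$. So it remains to show that a $p$-safe form satisfies the third condition.

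### 4.1. Lowering the target dimension

We state the next lemma for general losses, for use in Section 6.

**Lemma 4.1.** *Let $H_0\succeq0$ have rank $k<p$ and null space $E$. Let $\ell(G,H)$ be continuous near $(H_0,H_0)$, and suppose that*
$$\varepsilon^{-2}\ell(H_0+\varepsilon G,H_0+\varepsilon H)\to w(G-H)$$
*locally uniformly as $\varepsilon\downarrow0$, where $w$ is positive definite. If $w^E$ is not $(p-k)$-safe, then $\ell(G,\cdot)$ has a trap in $M_p$ for some $G\succ0$ near $H_0$.*

*In particular, if $w$ is $p$-safe, then $w^E$ is $(p-k)$-safe for every $E$ of codimension $k<p$.*

**Proof.** Use blocks with respect to $E^\perp\oplus E$, so that $H_0=\operatorname{diag}(A,0)$. Let $T\in\mathcal S$ satisfy $T_{22}=0$, and let $K\in\mathcal S(E)$ be positive semidefinite of rank at most $p-k$. Put
$$H_\varepsilon(T,K)=H_0+\varepsilon(T+K)+\varepsilon^2\operatorname{diag}\bigl(0,\;T_{21}(A+\varepsilon T_{11})^{-1}T_{12}\bigr).$$
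The Schur complement of the leading block is $\varepsilon K$. So, on the set where $A+\varepsilon T_{11}\succ0$, this map is a homeomorphism onto an open subset of $M_p$.

Let $G'$ be positive definite on $E$, and let $\mathcal K$ be a trap for $w^E(G'-\cdot)$. Then $G_\varepsilon=H_0+\varepsilon G'$ is positive definite, and locally uniformly
$$\varepsilon^{-2}\ell(G_\varepsilon,H_\varepsilon(T,K))\to w(G'-K-T)=w^E(G'-K)+w(T-T_K).$$
Here $T_K$, the minimizing value of $T$, is an affine function of $K$. The set $\{(T,K):K\in\mathcal K,\ w(T-T_K)\le1\}$ is a trap for the limit. For small $\varepsilon$, its image is therefore a trap for $\ell(G_\varepsilon,\cdot)$. $\square$

### 4.2. The set of global minimizers

Let $\operatorname{Opt}(G)$ be the set of global minimizers of (1). It is nonempty and compact, and each of its neighborhoods contains $\operatorname{Opt}(G')$ for all $G'$ near $G$. Put $m=\dim\mathcal S$.

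We use the following facts about semialgebraic sets (Bochnak et al., 1998).

- Sets defined by first-order formulas in polynomial inequalities are semialgebraic.
- Taking closures preserves dimension.
- A semialgebraic family of sets of dimension at most $a$, indexed by a set of dimension at most $b$, has a union of dimension at most $a+b$.
- The domain of a semialgebraic function is a finite union of smooth manifolds on each of which the function is smooth.

**Lemma 4.2.** *Let $w$ be $p$-safe. For every $G\succ0$, the set $\operatorname{Opt}(G)$ is connected and consists of matrices of rank $p$. For $G\succ0$ outside a semialgebraic set $\Sigma_1$ of dimension at most $m-3$, it is a point or an ellipse.*

The connectedness argument is a standard one in the theory of taut submanifolds (Cecil and Ryan, 1985). The dimension bound is a semialgebraic version of a result of Anderson and Klee (1952).

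**Proof.** By Section 3, a minimizer of rank less than $p$ would minimize over the whole positive semidefinite cone. It would then equal $G$, which is impossible.

Suppose that $\operatorname{Opt}(G)$ is the disjoint union of nonempty compact sets $C_1$ and $C_2$. Let $\mathcal K$ be a compact neighborhood of $C_1$ in $M_p$ that misses $C_2$, and take $K\in C_2$. For $0<t<1$, the matrix $(1-t)G+tK$ is positive definite, and $K$ is its only nearest point in $M_p$ in the norm $w^{1/2}$. For small $t$, $\mathcal K$ is then a trap, a contradiction.

Let $\Sigma_1$ be the set of $G$ for which $\operatorname{Opt}(G)$ contains four affinely independent points. Decompose $\Sigma_1$ into manifolds on which
$$\psi(G)=\max_{H\in M_p}\,[2w(G,H)-w(H)]$$
is smooth. If $H\in\operatorname{Opt}(G)$, then $\psi-2w(\cdot,H)$ is minimized at $G$. So $2w(\cdot,H)$ agrees with $d\psi$ on the tangent space at $G$ of the manifold. Differences of points of $\operatorname{Opt}(G)$ are therefore $w$-orthogonal to this tangent space, which must have codimension at least three.

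If $G\notin\Sigma_1$, then $\operatorname{Opt}(G)$ lies in a plane section of an ellipsoid. Unless it is a point, it contains an arc of an ellipse. The minors of order $p+1$ vanish on that arc, hence on the whole ellipse. Among matrices of rank at most $p$, the positive semidefinite ones of rank $p$ form an open set. So $\operatorname{Opt}(G)$ is open and closed in the ellipse, and equals it. $\square$

### 4.3. Target dimensions one and two

**Lemma 4.3.** *Let $p\in\{1,2\}$, $p<N$, and let $w$ be $p$-safe. Then $(w_E)^*$ is square for every $E$ of dimension $p+1$.*

A *flag* is a pair $\sigma\subset E$ with $\dim\sigma=2$ and $\dim E=p+1$. Put $U=E\cap\sigma^\perp$. The flags form a connected manifold, whose dimension we denote by $\nu$. Counting the blocks of a symmetric matrix with respect to $V=U\oplus\sigma\oplus E^\perp$ gives
$$m=\dim\mathcal S(U)+3+\dim\mathcal S(E^\perp)+\nu. \tag{8}$$
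Call a flag *round* if the restriction of $(w_E)^*$ to $\mathcal S(\sigma)$ is square. By Lemma 2.1(2), it suffices to show that every flag is round.

Call an ellipse of positive semidefinite matrices of rank $p$ *twisted* if their ranges cannot be oriented continuously around it. The proof has three steps.

#### 4.3.1. A twisted ellipse determines a flag

Parametrize the ellipse by a matrix $H(a,b)$ of binary quadratic forms, with $a^2+b^2=1$. The matrix of its minors of order $p$ is symmetric, has rank one, and has entries of degree $2p$. By unique factorization it equals $g\,\pi\pi^T$, where $g$ is a binary form and $\pi$ is a vector of coprime binary forms of some degree $k\le p$.

The vector $\pi(a,b)$ never vanishes, and it is a Plücker vector of the range of $H(a,b)$. As $(a,b)$ moves to $(-a,-b)$, the ellipse is traversed once and $\pi$ is multiplied by $(-1)^k$. For a twisted ellipse $k$ is odd. Because $p\le2$, we have $k=1$.

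The ranges thus form a line in the Plücker embedding of the Grassmannian. Such a line consists of all $p$-dimensional spaces between some $U$ of dimension $p-1$ and some $E$ of dimension $p+1$. With $\sigma=E\cap U^\perp$, the ranges are the spaces $E\cap y^\perp$ for $0\ne y\in\sigma$.

#### 4.3.2. The data that belong to a flag

Suppose that $\operatorname{Opt}(G)$ is a twisted ellipse with flag $\sigma\subset E$. Let $H_y$ be its point with range $E\cap y^\perp$. Let $G_E$ be the $w$-orthogonal projection of $G$ onto $\mathcal S(E)$, and let $W_E$ be the operator of $w_E$. We have
$$H_yy=0,\qquad [W(G-H_y)]\,u=0\quad\text{for all }u\in E\cap y^\perp, \tag{9}$$
the second equation by stationarity. The compression of $W(G-H_y)$ to $E$ is $W_E(G_E-H_y)$. By (9), it equals $s_y\,yy^T$ for a scalar $s_y$.

By Pythagoras' theorem, $\rho^2=w(G_E-H_y)$ does not depend on $y$. It is not zero, because $H_y$ is not constant. Evaluating it in two ways gives
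$$\rho^2=s_y^2\,b(y)^2=s_y\,G_E(y),\qquad\text{where } b(y)=[(w_E)^*(yy^T)]^{1/2}.$$
Thus $G_E(y)^2=\rho^2b(y)^2$ on $\sigma$, and *the flag is round*. Choose the sign of $\rho$ so that $G_E(y)=\rho\,b(y)$ on $\sigma$. Then
$$H_y=G_E-\frac{\rho}{b(y)}\,W_E^{-1}(yy^T). \tag{10}$$

Now fix the flag. Substituting (10) into (9), for all nonzero $y\in\sigma$, gives a homogeneous linear system in $(G,\rho)$. In a solution with $\rho=0$, the matrix $G_E$ annihilates $\sigma$ and $W(G-G_E)$ annihilates $E$. Hence $G\in\mathcal S(U)+W^{-1}\mathcal S(E^\perp)$. By (8), the full solution space has dimension at most
$$1+\dim\mathcal S(U)+\dim\mathcal S(E^\perp)=m-\nu-2. \tag{11}$$

#### 4.3.3. Every flag is round

We adapt the sign-change argument by which Longuet-Higgins (1975) detected multiple eigenvalues.

A positive binary quartic is a square if and only if its discriminant vanishes. So the round flags form a semialgebraic set that is locally the zero set of an analytic function. Suppose that some flag is not round. Because the flag manifold is connected, the round flags then have dimension at most $\nu-1$. By (11), all $G$ for which $\operatorname{Opt}(G)$ is a twisted ellipse lie in a semialgebraic set $\Sigma_2$ of dimension at most $m-3$.

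Let $\Omega$ be the positive definite cone with the closure of $\Sigma_1\cup\Sigma_2$ removed. The removed set is a finite union of manifolds of codimension at least three. By general position, $\Omega$ is simply connected, and every loop of positive semidefinite matrices is a uniform limit of loops in $\Omega$.

For $G\in\Omega$, the set $\operatorname{Opt}(G)$ is a point or an untwisted ellipse. Its ranges thus have exactly two continuous orientations. Each extends to a neighborhood of $\operatorname{Opt}(G)$ in $M_p$, and hence to $\operatorname{Opt}(G')$ for $G'$ near $G$. These orientations form a two-sheeted covering of $\Omega$, which must be trivial. So the range of $H$ can be oriented continuously on the set
$$\{(G,H):G\in\Omega,\ H\in\operatorname{Opt}(G)\}.$$

Take orthonormal vectors $u_1,\dots,u_{p+1}$, put $v_\theta=u_p\cos\theta+u_{p+1}\sin\theta$, and consider the loop
$$H_\theta=\sum_{i<p}u_iu_i^T+v_\theta v_\theta^T,\qquad 0\le\theta\le\pi.$$
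Choose a loop $G_\theta$ in $\Omega$ uniformly close to it. Every $H\in\operatorname{Opt}(G_\theta)$ is close to $H_\theta$, because $w(G_\theta-H)\le w(G_\theta-H_\theta)$. Orthogonal projection therefore transfers the orientation of the range of $H$ to the range of $H_\theta$. By connectedness the result does not depend on $H$, and it is continuous around the loop. This is impossible, because $v_\pi=-v_0$. Lemma 4.3 is proved. $\square$

### 4.4. Completing the proof of Theorem 3.1

Let $w$ be $p$-safe. There are three cases.

(a) *$p=1$.* For each plane $\sigma$, Lemma 4.3 shows that $(w_\sigma)^*$ is square. By Lemma 2.1 it has type 1, and so does $w_\sigma$. Hence every $w_\sigma$ is square, and so is $w$.

(b) *$p=N-1$.* For each plane $\sigma$, Lemma 4.1 shows that $w^\sigma$ is 1-safe. By Lemma 4.3 and (2), $(w^*)_\sigma$ is square. Hence $w^*$ is square.

(c) *$2\le p\le N-2$.* Put $r=N-p\ge2$, and let $L\subset V$ have dimension $r+2$. By Lemma 4.1, $u=w^L$ is 2-safe. For each three-dimensional $E\subset L$, Lemma 4.3 shows that $(u_E)^*$ is square. By Lemma 2.1, $(u_E)^*$ has type 1 and $u_E$ has type 2. By Lemma 2.2, $u$ has type 2.

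Consequently $(w^*)_L=u^*$ has type $r$. Every three-dimensional subspace lies in such an $L$, so a second application of Lemma 2.2 shows that $w^*$ has type $r$. Therefore $w$ has type $N-r=p$. $\square$

## 5. Interpretation of the classification

We return to $V=e^\perp$ and $N=n-1$.

### 5.1. Changing the target dimension

The simplest benign criteria are the positive definite forms
$$w(H)=\operatorname{tr}(QHQH)+c\,\langle Q,H\rangle^2,\qquad Q\succ0,\quad c>-1/N. \tag{12}$$
They have type $p$ for every $1\le p\le N-1$, and their duals have the same form.

Forms of type $p$ are more plentiful. For $Q=I$, the determinant formula for a rank-one update shows that (3), with $s=p$, is positive definite if and only if
$$(\operatorname{tr}B)^2>(N-p)(1+\|B\|_F^2).$$
This defines an open set of $B$ containing $I/\sqrt p$, the value that gives strain.

**Corollary 5.1.** *Let $2\le p\le n-3$, and let $w$ be positive definite of type $p$. Unless $B$ is a multiple of $Q$, the only dimension in $\{1,\dots,n-2\}$ in which $w$ is benign is $p$.*

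**Proof.** Let $w$ also be benign in dimension $q\ne p$. We show that $B$ is a multiple of $Q$.

If $2\le q\le N-2$, then $w$ has type $q$, with the same $Q$ by Lemma 2.2. So $\langle B-B',H\rangle\langle B+B',H\rangle=(1/p-1/q)\langle Q,H\rangle^2$ for some $B'$, and both $B\pm B'$ are multiples of $Q$.

If $q=1$, then (4) gives $(C(x)-B(x))(C(x)+B(x))=(1-1/p)Q(x)^2$ for some $C$. Because $Q(x)$ is irreducible over $\mathbb R$, both $C\pm B$ are multiples of $Q$.

If $q=N-1$, the last argument applies to $w^*$, which has type $N-p\ge2$. So $w^*$ has the form (12), and so does $w$. Then $w$ is square, and the case $q=1$ applies. $\square$

Lewis and Trosset (2006) questioned the belief that it helps to work in $\mathbb R^q$ with $q>p$. For the criteria of Corollary 5.1, every increase of dimension short of $n-1$ introduces nonglobal minimizers for some Euclidean data.

### 5.2. A characterization of strain

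Observe that $n\operatorname{tr}(G-H)=\sum_{i<j}(\delta_{ij}-d_{ij}(H))$ is the sum of the residuals.

**Corollary 5.2.** *Let $1\le p\le n-2$, and let the least squares criterion $w$ be invariant under permutations of the objects. Then $w$ is benign in dimension $p$ if and only if $w(H)=a\|H\|_F^2+c(\operatorname{tr}H)^2$ for some $a$ and $c$.*

**Proof.** Such a criterion has the form (12) and is benign. For the converse, recall that the only permutation-invariant elements of $\mathcal S$ are the multiples of the identity $I$ of $V$.

Let $2\le p\le N-2$. The matrix $Q$ in (3) is unique, hence invariant. So $B$ is invariant up to sign. From $w(I)>0$ we obtain $\operatorname{tr}B\ne0$, so $B$ is invariant.

Let $p\in\{1,N-1\}$. Two pairs of objects are equal, overlapping or disjoint. So for $n\ge4$ the invariant forms make up a three-dimensional space, with basis $\|H\|_F^2$, $(\operatorname{tr}H)^2$ and $\sum_iH_{ii}^2$. For $n=3$ the first two suffice. If $w$ is square, then $w(xx^T)^{1/2}$ is an invariant quadratic form, so $w(xx^T)$ is a multiple of $\|x\|^4$. For $n\ge4$, $\sum_ix_i^4$ is not such a multiple on $V$, so the third basis element is absent. If $w^*$ is square, apply the same argument to $w^*$ and dualize. $\square$

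### 5.3. Dissimilarities that are free to vary

Lewis and Trosset (2006) were concerned with minimizing $F_p\circ\tau$ as $\Delta$ varies. Suppose that it varies in a few directions at a quadratic cost. Then only the additive constant preserves the absence of nonglobal minimizers.

**Corollary 5.3.** *Let $2\le p\le n-3$, and let $\Gamma_1,\dots,\Gamma_k$ be hollow symmetric matrices, where $k\le n-4$. The function*
$$\Psi(t)=F_p\circ\tau\Bigl(\Delta+\sum_jt_j\Gamma_j\Bigr)+\|t\|^2,\qquad t\in\mathbb R^k,$$
*is free of nonglobal minimizers for every matrix $\Delta$ of squared Euclidean distances if and only if each $\Gamma_j$ is a multiple of $ee^T-I$.*

**Proof.** Put $g_j=\tau(\Gamma_j)$ and $J(t,H)=\|G+\sum_jt_jg_j-H\|_F^2+\|t\|^2$. Minimizing $J$ over $H\in M_p$ gives $\Psi(t)$. Minimizing it over $t$ gives $w(G-H)$, where
$$w^*(S)=\|S\|_F^2+\sum_j\langle g_j,S\rangle^2.$$
The condition on the $\Gamma_j$ says that each $g_j$ is a multiple of the identity of $V$. In that case $w$ has the form (12). A local minimizer of $\Psi$ yields one of $J$, and hence one of $w(G-\cdot)$, because the optimal $t$ is continuous in $H$. So it is global.

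Conversely, suppose that $w(G-\cdot)$ has a trap $\mathcal K$ for some $G\succ0$. Let $H$ minimize it on $\mathcal K$, and let $t$ be optimal for $H$. Then $H$ is a local minimizer of $J(t,\cdot)$, hence a global one. The set of all such global minimizers is a point or a Grassmannian, so it is connected. On this set $w(G-\cdot)\le w(G-H)$, so it misses the boundary of $\mathcal K$ and lies in the interior. The same is true for $t'$ near $t$, whence $\Psi(t')\ge w(G-H)=\Psi(t)$. Thus $t$ is a nonglobal minimizer of $\Psi$.

If there are no such minimizers, then $w$ is $p$-safe and $w^*$ has type $r=N-p$. The form $\operatorname{tr}(QSQS)-\|S\|_F^2$ then has rank at most $k+2<N$. Its eigenvalues are $q_iq_j-1$ for $i\le j$, where the $q_i$ are the eigenvalues of $Q$. If exactly $a<N$ of the $q_i$ equal 1, then at least $(a+1)(N-a)\ge N$ of these numbers are nonzero. Hence $Q=I$, and
$$\frac1r(\operatorname{tr}S)^2+\sum_j\langle g_j,S\rangle^2=\langle B,S\rangle^2.$$
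The right side has rank one, so each $g_j$ is a multiple of $I$. $\square$

## 6. Sums of pairwise losses

Many criteria in use have the form
$$\sum_{i<j}\varphi_{ij}\bigl(\delta_{ij},d_{ij}(H)\bigr). \tag{13}$$
Call $\varphi\ge0$ *regular* if, for every $t>0$, it is $C^2$ near $(t,t)$, with $\varphi(t,t)=0$ and $\partial_2^2\varphi(t,t)>0$. Examples are the terms $(\delta-d)^2$ of sstress, $(\sqrt\delta-\sqrt d)^2$ of Kruskal's raw stress, $(\sqrt\delta-\sqrt d)^2/\sqrt\delta$ of Sammon's criterion, and $(\log\delta-\log d)^2$, each with arbitrary positive weights.

**Theorem 6.1.** *In each of the following cases, (13) has nonglobal minimizers in $M_p$ for a nonempty open set of matrices $\Delta$ of squared Euclidean distances.*

1. *$\varphi_{ij}(\delta,d)=w_{ij}(\delta-d)^2$ with all $w_{ij}>0$, $n\ge4$ and $1\le p\le n-2$.*
2. *Every $\varphi_{ij}$ is regular, $n\ge18$ and $3\le p\le n-2$.*

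Both parts use the form $w(H)=\sum_{i<j}w_{ij}d_{ij}(H)^2$. Because $\langle S,H\rangle=-\sum_{i<j}S_{ij}d_{ij}(H)$ for $S,H\in\mathcal S$, its dual satisfies
$$w^*(xx^T)=\Phi(x):=\sum_{i<j}\frac{x_i^2x_j^2}{w_{ij}},\qquad x\in V. \tag{14}$$

### 6.1. Weighted sstress

By Theorem 3.1, it suffices to derive a contradiction from the assumption that $w$ is benign.

First let $p\le N-2$. We claim that $w$ is square. This is immediate if $p=1$. Otherwise $w$ has type $p$. Directly from its definition, $w$ satisfies $w(xx^T,yy^T)=w(\frac12(xy^T+yx^T))$. Substituting (3) gives
$$B(x)B(y)-B(x,y)^2=\Bigl(\frac12+\frac1p\Bigr)\bigl(Q(x)Q(y)-Q(x,y)^2\bigr).$$
So the eigenvalues $\beta_i$ of $Q^{-1}B$ satisfy $\beta_i\beta_j=\frac12+\frac1p$ for $i\ne j$. They are therefore equal, and (4) proves the claim.

Thus $\sum_{i<j}w_{ij}(x_i-x_j)^4=B(x)^2$ for some $B$ that is positive definite on $V$. This holds on all of $\mathbb R^n$, since adding a multiple of $e$ to $x$ changes neither side. The coefficients of $x_i^3x_j$ give $B_{ii}B_{ij}=-w_{ij}$, so $B_{ij}<0$ for $i\ne j$. The coefficient of $x_1x_2x_3x_4$ is then positive on the right and zero on the left, a contradiction.

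Next let $p=N-1$. Then $\Phi(x)=B(x)^2$ on $V$, where $B(x)=-\sum_{i<j}s_{ij}x_ix_j$ and $s_{ij}=d_{ij}(B)>0$. Vectors with two nonzero coordinates give $s_{ij}^2=1/w_{ij}$. Vectors with three then give
$$s_{ij}s_{ik}x_i+s_{ij}s_{jk}x_j+s_{ik}s_{jk}x_k=0\quad\text{whenever }x_i+x_j+x_k=0.$$
So all the $s_{ij}$ have one value $s$. Taking $x=(1,1,-1,-1,0,\dots,0)^T$ yields $6s^2=4s^2$, a contradiction.

### 6.2. Regular losses

Choose $t\in V$ with distinct coordinates, and put $H_0=tt^T$ and $E=V\cap t^\perp$. Each $\varphi_{ij}$ is nonnegative and vanishes on the diagonal. By Taylor's theorem, (13) therefore satisfies the hypothesis of Lemma 4.1, with
$$w_{ij}=\tfrac12\,\partial_2^2\varphi_{ij}\bigl(d_{ij}(H_0),d_{ij}(H_0)\bigr)>0.$$
Because traps persist, it suffices to show that $w^E$ is not $(p-1)$-safe.

Suppose that it is. We have $2\le p-1\le\dim E-1$. By Section 4.4, Lemma 2.1 and (2), the form $(w^*)_E$ is square or has type $N-p\ge2$. In either case, (4) and (14) give
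$$\Phi(x)=|f(x)|^2\qquad(x\in E)$$
for a quadratic form $f$ with complex coefficients. We write $f(x,y)$ for its bilinear form. Note that $f(x)\ne0$ for real $x\ne0$.

*Claim.* If $x,y,z,u\in E$ have pairwise disjoint supports, then $f(x,y)f(z,u)=0$.

Suppose that both factors are nonzero, and put $h(a)=f(a_1x+a_2y+a_3z+a_4u)$. This polynomial has no nontrivial real zero. A complex linear form in four variables always has one, so $h$ is irreducible. Let $\bar h$ have the conjugate coefficients. By (14), $h\bar h$ is even in $a_1$. By unique factorization, $h(-a_1,a_2,a_3,a_4)$ is a multiple of $h$ or of $\bar h$.

It is not a multiple of $h$, because $f(x)$ keeps its sign while $f(x,y)$ does not. So it is a multiple of $\bar h$. Comparing coefficients, $f(x,y)/f(x)$ is purely imaginary and $f(z,u)/f(z)$ is real. Exchanging the two pairs shows that $f(x,y)/f(x)$ is also real. Hence $f(x,y)=0$, a contradiction, and the claim follows.

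Take two disjoint sets of nine indices. By the claim, one of them, say $\{1,\dots,9\}$, has the property that $f(x,y)=0$ whenever $x,y\in E$ have disjoint supports within it.

For $k=1,\dots,4$, choose $x^k\in E$ supported on $\{2k-1,2k,9\}$ with ninth coordinate 1. This is possible because the $t_i$ are distinct. For distinct $j,k,l$, the vectors $x^k-x^l$ and $x^j$ have disjoint supports, so $f(x^k,x^j)=f(x^l,x^j)$. All the numbers $f(x^k,x^l)$ with $k\ne l$ thus have a common value $\gamma$. Evaluating $|f|^2=\Phi$ at $\sum_ka_kx^k$ gives
$$\Bigl|\sum_kf(x^k)a_k^2+2\gamma\sum_{k<l}a_ka_l\Bigr|^2=\Bigl(\sum_ka_k\Bigr)^2\sum_k\alpha_ka_k^2+R(a_1^2,\dots,a_4^2),$$
where each $\alpha_k>0$ and $R$ is a polynomial. The coefficients of $a_1a_2a_3a_4$ give $24|\gamma|^2=0$. The coefficients of $a_1^3a_2$ then give $0=2\alpha_1$. This contradiction proves Theorem 6.1. $\square$

## 7. Concluding remarks

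Among positive definite least squares criteria that treat the objects alike, the absence of nonglobal minimizers characterizes strain, up to scale and one term in the sum of the residuals. It is enough to require this in a single dimension $p\le n-2$, and only for Euclidean data. If the objects may be treated differently and $2\le p\le n-3$, then two matrices can be chosen, where a change of coordinates supplies only one.

For $p=1$, the conclusion is close in spirit to the characterization of the Veronese embedding by the two-piece property, due to Kuiper and to Little and Pohl; see Cecil and Ryan (1985). We know of no counterpart there to the forms of type $p$.

The results have limits. They assert the existence of unfavorable data and do not estimate how often such data arise. Those data are Euclidean but not $p$-dimensional, so there is no conflict with guarantees for exactly realizable distances. Theorem 6.1(2) leaves out $p=1$ and $p=2$, and its bound $n\ge18$ was chosen for a short proof. Finally, we have assumed that $w$ is positive definite. Missing dissimilarities lead to semidefinite forms, which the present classification does not cover.

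## References

Anderson, R.D., Klee, V.L., 1952. Convex functions and upper semi-continuous collections. Duke Math. J. 19, 349–357.

Bochnak, J., Coste, M., Roy, M.-F., 1998. Real Algebraic Geometry. Springer, Berlin.

Cecil, T.E., Ryan, P.J., 1985. Tight and Taut Immersions of Manifolds. Pitman, Boston.

Criscitiello, C., McRae, A.D., Rebjock, Q., Boumal, N., 2026. Sensor network localization has a benign landscape after low-dimensional relaxation. Math. Programming, published online. arXiv:2507.15662.

Gower, J.C., 1966. Some distance properties of latent root and vector methods used in multivariate analysis. Biometrika 53, 325–338.

Helmke, U., Shayman, M.A., 1995. Critical points of matrix least squares distance functions. Linear Algebra Appl. 215, 1–19.

Kozhasov, K., Muniz, A., Qi, Y., Sodomaco, L., 2023. On the minimal algebraic complexity of the rank-one approximation problem for general inner products. arXiv:2309.15105.

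Lewis, R.M., Trosset, M.W., 2006. Sensitivity analysis of the strain criterion for multidimensional scaling. Comput. Statist. Data Anal. 50, 135–153.

Longuet-Higgins, H.C., 1975. The intersection of potential energy surfaces in polyatomic molecules. Proc. Roy. Soc. London Ser. A 344, 147–156.

Manton, J.H., Mahony, R., Hua, Y., 2003. The geometry of weighted low-rank approximations. IEEE Trans. Signal Process. 51, 500–514.

Mardia, K.V., 1978. Some properties of classical multi-dimensional scaling. Comm. Statist. Theory Methods 7, 1233–1241.

Rey, W., 2013. On weighted low-rank approximation. arXiv:1302.0360.

Song, M., Gonçalves, D.S., Jung, W.L., Lavor, C., Mucherino, A., Wolkowicz, H., 2025. On the local and global minimizers of the smooth stress function in Euclidean distance matrix problems. Linear Algebra Appl. 727, 234–267.

Srebro, N., Jaakkola, T., 2003. Weighted low-rank approximations. In: Proceedings of the 20th International Conference on Machine Learning, pp. 720–727.

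Torgerson, W.S., 1952. Multidimensional scaling: I. Theory and method. Psychometrika 17, 401–419.

Trosset, M.W., Mathar, R., 1997. On the existence of nonglobal minimizers of the stress criterion for metric multidimensional scaling. In: Proceedings of the Statistical Computing Section, American Statistical Association, pp. 158–162.

Yan, L., Zhao, H., 2026. One extra dimension suffices for the complete-graph squared-stress. arXiv:2610.06531.
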